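# Arbitrary Challengers Cost a Factor of Two in Combinatorial Pure Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Several algorithms for combinatorial pure exploration find a super arm that might still beat the empirical leader, and pull the least observed base arm on which the two differ. Such a challenger corresponds to one violated constraint of the convex program that defines the optimal complexity. We ask how many samples must be wasted if the sampling rule sees only this constraint, and an adversary chooses it. With $m$ base arms, the least-pulled rule can lose a factor of order $\sqrt m$. We show that a deterministic rule with one counter per base arm loses a factor of at most 2 on every combinatorial structure, and that no rule guarantees a smaller constant. Hence comparisons that arrive online can be answered with asymptotically twice the samples needed offline, which is again optimal. The rule also brings the leading term of the Thompson Sampling algorithm of Wang and Zhu (2022) within a factor of 2 of the lower bound, using the same oracle. Finally, we show that their original algorithm can err with probability $1/2-o(1)$, and we correct its confidence radius.

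## 1. Introduction

In combinatorial pure exploration, a learner faces $m$ base arms with unknown means and a family of subsets called super arms. It observes one base arm per step, and must name the super arm of largest total mean with error probability at most $\delta$. For example, base arms may be network links and super arms may be routes. The number of observations is called the complexity. For Gaussian rewards of variance $\sigma^2$, its optimal value is asymptotic to $2\sigma^2H_0\log(1/\delta)$. Here $H_0$ is the value of a convex program with one constraint per suboptimal super arm (Chen et al., 2017).

One way to avoid solving this program is to find a single challenger to the empirical leader, and to pull the least observed arm in their symmetric difference. Both CLUCB (Chen et al., 2014) and TS-Explore (Wang and Zhu, 2022) do this. The bound stated for TS-Explore has a quantity $H_1$ in place of $H_0$, and $H_1/H_0$ can be polynomial in $m$. In their Appendix C, Wang and Zhu attribute the loss to missing information. Their random samples reveal just one violated constraint. They argue that the least-pulled rule is then the best available choice, and that reaching $H_0$ calls for a stronger oracle.

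This raises a question. **What is the true cost of seeing only one violated constraint, chosen in the worst possible way?** The question also arises without any computational motive. Routes may be proposed one after another, and each may have to be compared with the current route before the next is known. Old measurements can be reused, but they were taken in ignorance of the later comparisons.

There are two difficulties. First, a constraint does not say which of its arms will matter again. An arm shared by many constraints deserves many more pulls than the others, and equalizing the counts prevents this. Second, a pull cannot be undone. For general linear covering constraints, this irrevocability already costs a logarithmic factor.

In this paper, we show that the cost is exactly a factor of 2. Our rule, Charge, adds the same charge to every arm of the violated constraint, and keeps each arm's count near the square root of twice its total charge. It needs no gaps and no knowledge of the other constraints. We prove the following.

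- Against every adversary, Charge satisfies all constraints with at most $2H_0+m$ pulls, and no rule improves the constant 2 (Theorem 4.1). The least-pulled rule has worst-case factor $\Theta(\sqrt m)$.
- With unknown means, the optimal price of answering comparisons online is also 2 (Theorem 4.4).
- TS-Explore with Charge and a corrected radius has leading term at most $4\sigma^2H_0\log(1/\delta)$ (Theorem 4.5). With forced exploration, any choice of challengers gives the same bound (Proposition 4.6).

The radius does need correction. Appendix A gives an instance on which the original TS-Explore errs with probability at least $1/2-o(1)$.

## 2. Related Works

Chen et al. (2014) introduce combinatorial pure exploration. Chen et al. (2017) derive the program for $H_0$ using the approach of Garivier and Kaufmann (2016), and nearly match it by solving such programs. Katz-Samuels et al. (2020) give oracle-based algorithms with Gaussian-width bounds. Nakamura and Sugiyama (2024) extend TS-Explore to real-valued actions with a greedy rule, which reduces to the least-pulled rule for sets.

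When the learner knows the whole problem and selects its own alternatives, the asymptotic factor 1 is attainable (Degenne and Koolen, 2019; Jourdan et al., 2021; see also Tzeng et al., 2023). Kone et al. (2025) attain it with a stopping rule close to that of TS-Explore, together with a no-regret learner and a separately tuned posterior. These methods rely on best responses or no-regret play by the side that proposes alternatives. Our guarantee needs neither.

The closest sampling rule is the information-directed selection of Qin and You (2023). For Gaussian arms of equal variance, it chooses between leader and challenger with probabilities inversely proportional to their counts. They prove it asymptotically optimal for best-arm identification with top-two Thompson Sampling. Charge realizes the same proportions deterministically, so the proportions are not new. Our contribution is the sharp guarantee against an adversary, for all set systems. The familiar factor 2 for top-two sampling with a fair coin (Russo, 2016) is a different phenomenon, since there the challenger is well chosen.

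Our game is an online covering problem. For linear constraints the optimal ratio is logarithmic (Buchbinder and Naor, 2009), and it is $O(\log w)$ if each constraint has at most $w$ variables (Gupta and Nagarajan, 2014). Our constraints are intersections of linear ones, and this logarithmic factor is the best earlier guarantee we know for them. The counters in Charge resemble those of GreedyDual (Young, 1994). Square-root allocations are classical in survey design (Bethel, 1989). Our lower bound uses a near-extremal sequence for Hardy's inequality for harmonic means (Knopp, 1928).

## 3. Model Setting

### 3.1. Combinatorial Pure Exploration

There are $m\ge2$ base arms. Arm $i$ gives i.i.d. rewards with mean $\mu_i$, independently of the other arms. The rewards are sub-Gaussian with known variance proxy $\sigma^2$. Rewards in $[0,1]$ have $\sigma=1/2$. For a vector $x$ and a set $U$, write
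$$x(U)=\sum_{i\in U}x_i,\qquad V_U(x)=\sum_{i\in U}\frac1{x_i}\qquad(1/0=\infty).$$

A *constraint* is a pair $(U,\Delta)$ with $\emptyset\ne U\subseteq[m]$ and $\Delta>0$. The *value* of a finite nonempty system of constraints is
$$H=\min\{\|x\|_1:\ x\ge0,\ V_U(x)\le\Delta^2\text{ for every constraint }(U,\Delta)\}.\tag{1}$$
We denote a minimizer by $x^*$.

A family $\mathcal I\subseteq2^{[m]}$ of at least two super arms has a unique best member $S^*$. Put $\Delta(S)=\mu(S^*)-\mu(S)$, and let $\oplus$ denote symmetric difference. Then $H_0$ is the value of the system $\{(S^*\oplus S,\Delta(S)):S\ne S^*\}$. For comparison,
$$H_1=\mathrm{width}\cdot\sum_i\max_{S:\,i\in S^*\oplus S}\Delta(S)^{-2},\qquad \mathrm{width}=\max_{S,S'\in\mathcal I}|S\oplus S'|.$$
The learner knows a number $w$ with $\mathrm{width}\le w\le m$. It may call $\mathsf{Oracle}(\theta)=\arg\max_{S\in\mathcal I}\theta(S)$.

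A policy is *$\delta$-correct* if on every instance it terminates almost surely and errs with probability at most $\delta$. Its total number of pulls is $Z$. We take $\delta\le0.1$ and write $\ell=\log(1/\delta)$.

### 3.2. The Violated-Constraint Game

An adversary holds a system of constraints that the player does not know. All counts $N_i$ start at 1. While some constraint has $V_U(N)>\Delta^2$, the adversary shows one such pair $(U,\Delta)$, and the player raises one count by 1. The cost is the final value $Z=\|N\|_1$.

**Proposition 3.1.** If all constraints have $|U|\le w$, the least-pulled rule has $Z\le m+\min\{w,\sqrt m\}H$.

*Proof.* Arm $i$ is pulled for $(U,\Delta)$ only if $N_i<|U|/\Delta^2$. Feasibility of $x^*$ gives $\Delta^{-2}\le x_i^*$, and Cauchy–Schwarz gives $|U|^2\Delta^{-2}\le H$. So the final count is at most $1+\min\{wx_i^*,\sqrt{x_i^*H}\}$. Sum over $i$ and apply Cauchy–Schwarz again. ∎

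Section 5 shows that this factor is tight up to a constant.

### 3.3. Online Comparisons

Here an instance contains a fixed finite list of pairs of sets $(A_j,B_j)$, with $|A_j\oplus B_j|\le w$ and $\Delta_j=|\mu(A_j)-\mu(B_j)|>0$. The policy must name the better set of each pair before it sees the next pair. It may reuse all its observations, and it errs if any answer is wrong.

The benchmark is the value $H$ of the system $\{(A_j\oplus B_j,\Delta_j)\}$. For Gaussian rewards and a list known in advance, the optimal expected complexity is asymptotic to $2\sigma^2H\ell$ (Garivier and Kaufmann, 2016; Degenne and Koolen, 2019). If the list compares $S^*$ with every other super arm, then $H=H_0$.

## 4. Counter-based Pure Exploration Algorithms

### 4.1. Algorithm Framework

All our algorithms first pull each arm once and set $N_i=c_i=1$. Every later pull is made by the following rule, with ties broken arbitrarily.

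> **Algorithm 1: Charge$(U)$**
> 1. Choose $i\in\arg\min_{j\in U}c_j$, and let $s=c_i$.
> 2. Set $c_j\gets c_j-s$ for all $j\in U$.
> 3. Pull arm $i$. Set $N_i\gets N_i+1$, and then $c_i\gets N_i$.

An arm with count $N$ must absorb a charge of $N$ before its next pull. After a total charge $Y$, its count is therefore about $\sqrt{2Y}$. This mirrors the optimality condition $x_i^*=(\sum_{U\ni i}y_U)^{1/2}$ for (1), where the $y_U$ are Lagrange multipliers.

Let $t\ge m$ be the number of pulls so far, with counts $N(t)$ and empirical means $\hat\mu$. Define
$$\lambda(t)=5w\log(et),\qquad r(t)=\sigma\sqrt{2\lambda(t)},\qquad \rho(t)=\sigma\sqrt{2(\ell+\lambda(t))}.$$
Two distinct sets $A,B$ are *undecided* if $|\hat\mu(A)-\hat\mu(B)|\le\rho(t)\sqrt{V_{A\oplus B}(N(t))}$.

> **Algorithm 2: Online-Compare**
>
> When $(A_j,B_j)$ arrives, call Charge$(A_j\oplus B_j)$ as long as the pair is undecided. Then name the empirically better set.

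For $q\in[\delta,0.1]$, define $\phi(q)$ by $\Pr[\mathcal N(0,1)\ge\phi(q)]=q$. Set
$$M(t)=\lceil q^{-1}\log(t^3/\delta)\rceil,\qquad C(t)=\rho(t)^2/\phi(q)^2.$$
The next algorithm is TS-Explore, except for these two parameters and its last line.

> **Algorithm 3: TS-Charge.** Repeat:
> 1. Let $\hat S=\mathsf{Oracle}(\hat\mu)$.
> 2. For $k\le M(t)$ and $i\le m$, draw independent $\theta_i^k\sim\mathcal N(\hat\mu_i,C(t)/N_i)$.
> 3. Let $\tilde S^k=\mathsf{Oracle}(\theta^k)$ and $g_k=\theta^k(\tilde S^k)-\theta^k(\hat S)$.
> 4. If every $g_k=0$, return $\hat S$.
> 5. Otherwise let $\tilde S$ be the $\tilde S^k$ with the largest $g_k$, and call Charge$(\hat S\oplus\tilde S)$.

### 4.2. Analysis of Charge

**Theorem 4.1.** In the violated-constraint game:

(i) Against every adversary, Charge has $Z\le2H+m$.

(ii) Let $\alpha\ge1$. Suppose the ratio $V_U(N)/\Delta^2$ of each shown constraint is at least $1/\alpha$ times the current largest ratio. Then Charge has
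$$Z\le\big(1+\sqrt{1-1/\alpha}\big)H+\sqrt{2mH}+m.$$

(iii) For every randomized player, there are an adversary and a system, with $H$ as large as desired, such that $\mathbb E Z\ge(2-4/\log m)H$.

By (ii), the same rule has leading factor 1 when it is shown the most violated constraint. Part (iii) is proved in Section 5. The upper bounds rest on the following lemma.

**Lemma 4.2.** Let $x\ge0$. Suppose every call Charge$(U)$ satisfies $V_U(x)\le V_U(N)$, where $N$ denotes the counts before the call. Then the total number of pulls never exceeds $m+2\|x\|_1$.

*Proof.* Arms with $x_i=0$ occur in no call, so we omit them from the sums below. Define
$$u_i=N_i-\frac{c_i}{N_i},\qquad u=\sum_iu_i,\qquad \Psi=\sum_i\frac{u_i^2}{2x_i}.$$
Initially $u=\Psi=0$. We always have $0\le c_i\le N_i$, and hence $N_i-1\le u_i\le N_i$.

Line 3 does not change $u_i$, because it replaces the state $(N_i,c_i)=(N,0)$ by $(N+1,N+1)$. Line 2 raises $u_j$ by $s/N_j$ for each $j\in U$. Since $u_j$ remains at most $N_j$, it raises $u_j^2/2$ by at most $s$. Thus in one call
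$$u\text{ grows by exactly }sV_U(N),\qquad \Psi\text{ grows by at most }sV_U(x).\tag{2}$$
The hypothesis now gives $\Psi\le u$ at all times. By Cauchy–Schwarz,
$$\Psi\ge\frac{u^2}{2\|x\|_1}.\tag{3}$$
Hence $u\le2\|x\|_1$, and the number of pulls is at most $m+u$. ∎

*Proof of Theorem 4.1(i) and (ii).* A violated constraint has $V_U(x^*)\le\Delta^2<V_U(N)$. Lemma 4.2 with $x=x^*$ gives (i).

For (ii), let $\gamma$ be the largest ratio before a call. The vector $\gamma N$ is feasible, so $H\le\gamma(u+m)$. The shown constraint therefore satisfies
$$\frac{V_U(x^*)}{V_U(N)}\le\min\Big\{1,\frac{\alpha(u+m)}H\Big\}.$$
The right side is nondecreasing in $u$. By (2) and (3), the final value of $u$ satisfies
$$\frac{u^2}{2H}\le\int_0^u\min\Big\{1,\frac{\alpha(v+m)}H\Big\}dv\le\int_0^{u+m}\min\Big\{1,\frac{\alpha v}H\Big\}dv.$$
If $u+m<H/\alpha$, there is nothing to prove. Otherwise the last integral equals $u+m-H/(2\alpha)$. Then $(u-H)^2\le(1-1/\alpha)H^2+2mH$, which gives (ii). ∎

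**Remark 4.3.** The proof extends to constraints $\sum_ia_iN_i^{-p}\le1$ with $a_i\ge0$ and a fixed $p>0$. Let $s=\min_{a_j>0}c_j/a_j$, charge each arm $sa_j$, pull a minimizer, and reset its counter to $N_i^p$. Use $u_i=N_i-c_i/N_i^p$ and $\Psi=\sum_iu_i^{p+1}/((p+1)x_i^p)$. Again $\Psi\le u$, and Hölder's inequality gives the factor $(1+p)^{1/p}$. The case $p=1$ covers unequal variances and real-valued actions. The case $p=1/2$ covers sums of confidence radii, as in CLUCB.

### 4.3. Analysis of Online-Compare and TS-Charge

Put $\Gamma=\log(m+\ell+\sigma^2H)$, where $H=H_0$ in the setting of Section 3.1. The constants in $O(\cdot)$ are universal.

**Theorem 4.4.** (i) Online-Compare is $\delta$-correct. On every list, whatever its length,
$$\mathbb EZ\le m+4+4\sigma^2H\Big(\sqrt\ell+O(\sqrt{w\Gamma})\Big)^2.$$

(ii) Let $w=m$. For every policy that is $\delta$-correct for Gaussian rewards of variance $\sigma^2$, there is an instance, with $H$ as large as desired, on which
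$$\mathbb EZ\ge\Big(2-\frac4{\log m}\Big)\,2\sigma^2H\log\frac1{2.4\delta}.$$

**Theorem 4.5.** TS-Charge is $\delta$-correct, and
$$\mathbb EZ\le m+4+4\sigma^2H_0\left(1+O\Big(\frac{\log|\mathcal I|+\Gamma}{\log(1/q)}\Big)\right)\Big(\sqrt\ell+O(\sqrt{w\Gamma})\Big)^2.$$
In particular, $q=\delta$ gives $\limsup_{\delta\to0}\mathbb EZ/\ell\le4\sigma^2H_0$.

The last bound does not require challengers to come from random samples.

**Proposition 4.6.** Consider the following policy. If some $N_i<\sqrt t$, call Charge$(\{i\})$. Otherwise let an adversary choose any $S\in\mathcal I$ that is undecided against $\hat S=\mathsf{Oracle}(\hat\mu)$, and call Charge$(\hat S\oplus S)$. If there is no such $S$, return $\hat S$. This policy is $\delta$-correct, and $\limsup_{\delta\to0}\mathbb EZ/\ell\le4\sigma^2H_0$.

**Remark 4.7.** The limit in Theorem 4.5 holds whenever $\log(1/q)/\log\ell\to\infty$. As in TS-Explore, a round takes about $1/q$ oracle calls, up to logarithms. The factor 2 concerns the leading term as $\delta\to0$. We do not claim that the lower-order terms are optimal.

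We now prove the upper bounds. Theorem 4.4(ii) is proved in Section 5.

Generate each arm's rewards in advance, and let $\bar X_{i,n}$ be the mean of the first $n$ rewards of arm $i$. Let $\mathcal E_t(a)$ be the event that
$$\sum_{i\in U}\varepsilon_i(\bar X_{i,n_i}-\mu_i)\le a\sqrt{V_U(n)}$$
for all sets $U$ with $|U|\le w$, all signs $\varepsilon\in\{\pm1\}^U$, and all counts $n\in[t]^U$. On this event, however the arms were chosen, at time $t$ we have
$$|(\hat\mu-\mu)(A)-(\hat\mu-\mu)(B)|\le a\sqrt{V_{A\oplus B}(N(t))}\quad\text{whenever }|A\oplus B|\le w.\tag{4}$$

**Lemma 4.8.** For $t\ge m$, $\Pr[\neg\mathcal E_t(r(t))]\le t^{-3}$ and $\Pr[\neg\mathcal E_t(\rho(t))]\le\delta t^{-3}$.

*Proof.* There are at most $(2mt+1)^w\le(3t^2)^w$ triples $(U,\varepsilon,n)$. For a fixed triple, the sub-Gaussian tail bound gives failure probability at most $e^{-a^2/(2\sigma^2)}$. Finally, $(3t^2)^we^{-\lambda(t)}\le t^{-3}$. ∎

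The next lemma turns Lemma 4.2 into a bound in expectation.

**Lemma 4.9.** Suppose that at each time $t$ a policy either stops or calls Charge$(U_t)$. Let $R(t)^2$ be a nonzero, nonnegative linear combination of functions $\log^p(et)$ with $p\in[0,2]$. Suppose that for each $t\ge m$,
$$\Pr\big[Z>t\text{ and }V_{U_t}(x^*)>R(t)^2V_{U_t}(N(t))\big]\le3t^{-3}.\tag{5}$$
Then $z=\mathbb EZ$ satisfies $z\le m+4+2HR(z)^2$ and $\log(ez)=O(\log(m+HR(1)^2))$.

*Proof.* Fix an integer $T\ge m$, and put $Z_T=\min\{Z,T\}$. Let $b$ be the last time $t<Z_T$ at which the event in (5) occurs. If there is none, put $b=0$ and $N(0)=0$. Then $\mathbb Eb\le\sum_{t\ge2}3t^{-2}\le2$. Consider the vector
$$x=R(Z_T)^2x^*+N(b).\tag{6}$$
For $t\le b$ we have $x\ge N(t)$. For $b<t<Z_T$ we have $V_{U_t}(x)\le V_{U_t}(x^*)/R(t)^2$. In both cases $V_{U_t}(x)\le V_{U_t}(N(t))$. Lemma 4.2 holds on each sample path, so
$$Z_T\le m+2b+2HR(Z_T)^2.$$
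Each $\log^p(et)$ with $p\in[0,2]$ is concave on $[1,\infty)$. By Jensen's inequality, $z_T=\mathbb EZ_T$ satisfies $z_T\le m+4+2HR(z_T)^2$.

Also $R(t)^2\le R(1)^2\log^2(et)=O(R(1)^2\sqrt t)$. Therefore $z_T=O((m+HR(1)^2)^2)$, uniformly in $T$. Let $T\to\infty$. ∎

*Proof of Theorem 4.4(i).* With probability at least $1-\delta$, every $\mathcal E_t(\rho(t))$ holds. By (4), every answer is then correct.

On $\mathcal E_t(r(t))$, an undecided pair has $\Delta_j\le(\rho+r)\sqrt{V_U(N(t))}$, where $U=A_j\oplus B_j$. Since $V_U(x^*)\le\Delta_j^2$, condition (5) holds with
$$R(t)^2=2\sigma^2\big(\sqrt\ell+2\sqrt{\lambda(t)}\big)^2.\tag{7}$$
Lemma 4.9 gives $\log(e\,\mathbb EZ)=O(\Gamma)$, and then the stated bound. ∎

*Proof of Proposition 4.6.* On $\mathcal E_t(\rho(t))$, a wrong leader is undecided against $S^*$. This proves the error bound.

Choose $t_0$, independent of $\delta$, such that $r(t)\sqrt w\,t^{-1/4}<\min_{S\ne S^*}\Delta(S)$ for all $t\ge t_0$. If the adversary moves at such a time and $\mathcal E_t(r(t))$ holds, then $\hat S=S^*$. The preceding proof applies to these calls, with $R$ as in (7).

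Add $\sqrt{Z_T}+t_0$ to each coordinate of (6). This covers the forced calls and all calls before $t_0$. The proof of Lemma 4.9 then yields
$$z_T\le m+4+2m(\sqrt{z_T}+t_0)+2H_0R(z_T)^2.$$
For a fixed instance, this implies $z_T\le(4\sigma^2H_0+o(1))\ell$ as $\delta\to0$, uniformly in $T$. ∎

TS-Charge has no forced exploration, so we must also account for the rounds with a wrong leader. Following Wang and Zhu, we use the fact that the largest sampled gap is at least the true gap of the leader. Put
$$\kappa(t)^2=1+\kappa_0\frac{\log(e|\mathcal I|\ell t)}{\log(1/q)}.$$
We have $M(t)\le6q^{-1}\ell\log(et)$ and $\log(1/q)\le\ell$. By Fact B.1, a large enough universal constant $\kappa_0$ gives
$$\kappa(t)^2\phi(q)^2\ge2\log(M(t)|\mathcal I|t^3).\tag{8}$$

Write $\xi^k=\theta^k-\hat\mu$, and define two more events at time $t$:

- $\mathcal O_t$: some $k$ has $\xi^k(S^*)-\xi^k(\hat S)\ge\rho\sqrt{V_{S^*\oplus\hat S}(N)}$.
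- $\mathcal B_t$: all $k$ and all $S\in\mathcal I$ have $\xi^k(S)-\xi^k(\hat S)\le\kappa\rho\sqrt{V_{S\oplus\hat S}(N)}$.

Both are taken to hold if the algorithm stopped earlier. Given the history, $\xi^k(S)-\xi^k(\hat S)$ is a centered Gaussian with variance $\rho^2V_{S\oplus\hat S}(N)/\phi(q)^2$. Hence $\Pr[\neg\mathcal O_t]\le(1-q)^{M(t)}\le\delta t^{-3}$. By (8) and a union bound, $\Pr[\neg\mathcal B_t]\le t^{-3}$.

**Lemma 4.10.** On $\mathcal E_t(r(t))\cap\mathcal O_t\cap\mathcal B_t$, if TS-Charge calls Charge$(U)$ at time $t$, then
$$V_U(x^*)\le\kappa^2(\rho+2r)^2V_U(N).$$

*Proof.* Let $g=\max_kg_k$, $v=\sqrt{V_U(N)}$ and $v'=\sqrt{V_{S^*\oplus\hat S}(N)}$. For the index $k$ supplied by $\mathcal O_t$, inequality (4) gives
$$g\ge\theta^k(S^*)-\theta^k(\hat S)\ge\Delta(\hat S)+(\rho-r)v'.\tag{9}$$
Since $\hat S$ is the empirical leader, (4) also gives $\Delta(\hat S)\le rv'$. Thus $g\ge(\rho/r)\Delta(\hat S)\ge\Delta(\hat S)$.

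In the other direction, $\mathcal B_t$ gives
$$g\le\hat\mu(\tilde S)-\hat\mu(\hat S)+\kappa\rho v.$$
The empirical difference is at most 0, so $\Delta(\hat S)\le\kappa rv$. By (4) it is also at most $\Delta(\hat S)-\Delta(\tilde S)+rv$, so $\Delta(\tilde S)\le(\kappa\rho+r)v$.

Finally, $U\subseteq(S^*\oplus\hat S)\cup(S^*\oplus\tilde S)$. Feasibility of $x^*$ and $\kappa\ge1$ imply
$$V_U(x^*)\le\Delta(\hat S)^2+\Delta(\tilde S)^2\le\kappa^2(\rho+2r)^2v^2.\qquad∎$$

*Proof of Theorem 4.5.* On $\mathcal E_t(\rho(t))\cap\mathcal O_t$, inequality (9) holds with $\rho$ in place of $r$. Then $g\ge\Delta(\hat S)$, so a wrong leader is not returned. The error probability is at most $\sum_{t\ge2}2\delta t^{-3}\le\delta$.

By Lemma 4.10, condition (5) holds with
$$R(t)^2=2\sigma^2\kappa(t)^2\big(\sqrt\ell+3\sqrt{\lambda(t)}\big)^2.$$
This function has the form required by Lemma 4.9. Since $\log|\mathcal I|\le m$, the ratio $R(1)^2/\sigma^2$ is polynomially bounded in $m$ and $\ell$. The lemma gives $\log(e\,\mathbb EZ)=O(\Gamma)$, and then the stated bound. ∎

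## 5. Hard Instances

The first instance shows the cost of equalizing counts.

**Problem 5.1.** Let $2\le w\le\sqrt m$, and let $n$ be a large integer. The constraints are $U_j=[w-1]\cup\{j\}$ for $w\le j\le m$, all with $\Delta^2=w/n$. They arise from the super arms $[m]$ and $[m]\setminus U_j$ when every mean equals $\Delta/w$.

The least-pulled rule never raises a count above $n$. It therefore satisfies a constraint only when all its arms have count $n$. Against every adversary, its cost is $Z=mn=H_1$.

On the other hand, it is feasible to give $2n$ to each shared arm and $2n/w$ to every other arm. Hence $H_0\le2nw+2nm/w\le4mn/w$. The least-pulled rule loses a factor of at least $w/4$, while Charge uses at most $8mn/w+m$ pulls.

The second instance is hard for every rule. Let $h_n=\sum_{k\le n}1/k$. We use the bound
$$\sum_{k\le n}\frac1{2k-1}\le1+\frac{h_n}2.\tag{10}$$

**Problem 5.2.** Let $\pi$ be a uniformly random ordering of $[m]$. For $1\le k\le m$, the constraints are $U_k=\{\pi_1,\dots,\pi_k\}$ with $\Delta_k=k\epsilon$. The adversary shows the violated constraint with the largest $k$.

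*Proof of Theorem 4.1(iii).* The vector $x_{\pi_k}=1/((2k-1)\epsilon^2)$ is feasible. By (10) and the constraint $U_1$,
$$\epsilon^{-2}\le H\le\epsilon^{-2}(1+h_m/2).$$

We may assume that the game ends almost surely. Let $\tau_k$ be the first time at which constraints $m,\dots,k$ all hold. At that time the average count in $U_k$ is at least $k/V_{U_k}(N)\ge1/(k\epsilon^2)$.

The play up to $\tau_k$ depends on $\pi$ only through $U_m,\dots,U_k$. Given these sets and that play, $\pi_k$ is uniform in $U_k$. Hence $\mathbb EN_{\pi_k}(\tau_k)\ge1/(k\epsilon^2)$.

Counts never decrease, so $\mathbb EZ\ge h_m/\epsilon^2$. Some fixed ordering therefore has
$$\frac{\mathbb EZ}H\ge\frac{h_m}{1+h_m/2}\ge2-\frac4{\log m}.\qquad∎$$

*Proof of Theorem 4.4(ii).* Form $n=\lfloor m/2\rfloor$ couples of arms, each with means $1/2+\epsilon$ and $1/2-\epsilon$. Let $S^*$ contain the better arm of every couple. Order the couples by a uniformly random $\pi$, and obtain $S_k$ from $S^*$ by swapping the arms in couples $\pi_1,\dots,\pi_k$. The list is $(S^*,S_n),\dots,(S^*,S_1)$.

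The set $U_k=S^*\oplus S_k$ has $2k$ arms and gap $2k\epsilon$. Giving $1/(2(2k-1)\epsilon^2)$ to each arm of couple $\pi_k$ is feasible. As before, $\epsilon^{-2}\le H\le\epsilon^{-2}(1+h_n/2)$.

Fix $\pi$, and let $\tau_k$ be the time at which $(S^*,S_k)$ is answered. Consider the alternative in which each mean $1/2\pm\epsilon$ in $U_k$ becomes $1/2\mp\eta$, where $0<\eta<\epsilon/n$. No pair in the list is tied under this alternative, and $S_k$ beats $S^*$. Applying Fact B.2 and letting $\eta\to0$, we get
$$\mathbb E\Big[\sum_{i\in U_k}N_i(\tau_k)\,\Big|\,\pi\Big]\ge\frac{2\sigma^2}{\epsilon^2}\log\frac1{2.4\delta}.$$

The true means do not depend on $\pi$. Given $U_n,\dots,U_k$ and the run up to this answer, $\pi_k$ is therefore uniform among the $k$ couples of $U_k$. In expectation it receives at least a $1/k$ share of the displayed amount. Summing over $k$ gives
$$\mathbb EZ\ge\frac{2\sigma^2h_n}{\epsilon^2}\log\frac1{2.4\delta}.$$
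Some fixed $\pi$ attains this bound. The claim follows because $h_n+2\ge\log m$. ∎

The same proof applies to Bernoulli rewards, for which the divergence is $2\epsilon^2(1+O(\epsilon^2))$. As $\epsilon\to0$, it gives the same constant with $\sigma=1/2$. Thus the factor 2 is also sharp for rewards in $[0,1]$.

## 6. Conclusions

One violated constraint per step is enough to come within a factor of 2 of the optimal allocation, and no smaller constant is possible in general. The polynomial loss of the least-pulled rule comes from the way it uses that constraint. Replacing it gives an optimally competitive algorithm for online comparisons, and a version of TS-Explore whose leading term is governed by $H_0$.

Two questions remain open. We do not know the exact optimal factor for a fixed width. We also do not know whether a list of $K$ online comparisons can be answered with $\log K$ in place of $w$ in the lower-order terms.

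## Appendix A. The Original TS-Explore Is Not $\delta$-Correct

TS-Explore runs Algorithm 3 with the least-pulled rule and the parameters
$$L=\log(12|\mathcal I|^2t^2/\delta),\qquad M=\lceil L/q\rceil,\qquad C=L/\phi(q)^2.$$
The proof of Lemma 4.6 in Wang and Zhu (2022) treats the counts $N_i(t)$ as fixed. Adaptive sampling biases empirical means (Nie et al., 2018), and these biases can add up over a super arm. Their paper leaves ties in the least-pulled rule unspecified. We break them by smallest index.

**Proposition A.1.** Fix $\delta\le q\le0.1$. There is a sequence of instances with rewards in $[0,1]$ on which TS-Explore errs with probability at least $1/2-o(1)$.

*Proof.* Let $n\to\infty$. Put $n_B=\lceil n^{3/2}\rceil$ and $C_0=5\log n/\phi(q)^2$. Define $\zeta>0$ by $\Pr[\mathcal N(0,1)\le\zeta]=e^{-q/7}$. There are three groups of base arms:

- $P=\{1,\dots,n\}$ consists of Bernoulli$(1/2)$ arms.
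- $A$ consists of $n$ equal deterministic arms, with $\mu(A)=n/2-1$.
- $B$ consists of $n_B$ equal deterministic arms, with $\mu(B)=\mu(A)-\zeta\sqrt{C_0n_B}$.

The super arms are $P$, $A$, and $B\cup\{i\}$ for $i\in P$. For large $n$, all rewards lie in $[0,1]$ and $P$ is the unique optimum. Let $D=\hat\mu(P)-\mu(A)$. Whenever $D<0$, the leader is $A$.

By the central limit theorem, the initial pulls give $-n^{0.55}\le D\le-n^{0.1}$ with probability $1/2-o(1)$. Condition on this event. Consider any of the first $T=\lfloor n^{0.9}\rfloor$ rounds in which $D<0$. All estimates below are conditional on the history and uniform over it.

In such a round $L=(5+o(1))\log n$, so $C\sim C_0$ and $M\sim(5/q)\log n$. At most $T$ arms have been pulled more than once. The variables $W_k=\theta^k(B)-\theta^k(A)$ are i.i.d. Gaussian with mean $-\zeta\sqrt{C_0n_B}$ and variance $(1+o(1))C_0n_B$. They are independent of the samples on $P$. For $|y|\le n^{0.6}$,
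$$\Pr[\max_kW_k\le y]=(e^{-q/7}+o(1))^M=n^{-5/7+o(1)}.\tag{11}$$
By Gaussian tail bounds, with probability at least $1-n^{-2}$, all $k$ and all $i\in P$ satisfy
$$|\theta_i^k|\le\log^2n,\qquad \theta^k(P)-\theta^k(A)\le D+\sqrt n\log^2n.\tag{12}$$

*The challenger.* With probability $1-o(1)$, the largest $W_k$ exceeds $n^{0.6}$ and exceeds every other $W_k$ by more than $2\log^2n$. The first claim follows from (11). The second fails with probability $O(M^2n^{-3/4}\log^2n)$, by bounding the Gaussian density.

On these events and (12), the challenger is $B\cup\{J\}$, where $k^\circ=\arg\max_kW_k$ and $J=\arg\max_{i\in P}\theta_i^{k^\circ}$. The index $k^\circ$ is independent of the samples on $P$. So $J$ is distributed as the maximizer of independent $\mathcal N(\hat\mu_i,C/N_i)$ variables.

*The drift of $D$.* In $P$, there are $(1/2+o(1))n$ arms with a single reward 1, and $(1/2+o(1))n$ with a single reward 0. With probability $1-o(1)$, the maximum over each of these groups is $(1+o(1))\sqrt{2C\log n}$. The remaining arms have variance at most $C/2$, so their maximum is at most $(1+o(1))\sqrt{C\log n}$.

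By Fact B.3, $J$ lies in the first group with probability $p+o(1)$ and in the second with probability $1-p+o(1)$, where
$$p=\frac1{1+e^{-a}}>\frac12,\qquad a=\lim\sqrt{2\log n/C}=\phi(q)\sqrt{2/5}.$$
In both cases $J$ has count 1 and the smallest index in $A\cup B\cup\{J\}$, so it is pulled. The pull changes $D$ by $-1/4$ on average in the first case, and by $+1/4$ in the second. Every increment of $D$ lies in $[-1/2,1/2]$, where a stopping round counts as 0. The expected increment is therefore at most $-\eta$ for large $n$, with $\eta=(2p-1)/8$.

After the algorithm stops or $D$ first becomes nonnegative, replace all further increments by $-\eta$. By the Azuma–Hoeffding inequality, the first $s$ increments sum to at least $n^{0.1}-\eta s/2$ with probability at most
$$\exp\big(-2(n^{0.1}+\eta s/2)^2/s\big)\le e^{-4\eta n^{0.1}}.$$
Take a union bound over $s\le T$. With probability $1-o(1)$, we have $D<-\eta s/2$ after every round $s\le T$ that is played. In particular, the leader remains $A$.

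*Stopping.* If $D<-n^{0.6}$, then (12) and $\max_kW_k<-\log^2n$ force the algorithm to return $A$. By (11), this has conditional probability at least $n^{-0.8}$. The probability of surviving $T/3$ such rounds is $o(1)$. On the drift event, every round from $T/2$ to $T$ that is played has $D<-n^{0.6}$. Hence, with conditional probability $1-o(1)$, the algorithm returns the suboptimal super arm $A$. ∎

## Appendix B. Standard Facts

**Fact B.1** (Gaussian quantiles). Uniformly for $q\in(0,0.1]$,
$$\frac{2\log(1/q)}{\phi(q)^2}\le1+O\Big(\frac{\log\log(1/q)}{\log(1/q)}\Big).$$
This follows from $\phi(q)>1$ and the bounds $\frac{y}{1+y^2}\frac{e^{-y^2/2}}{\sqrt{2\pi}}\le\Pr[\mathcal N(0,1)\ge y]\le e^{-y^2/2}$ for $y>0$.

**Fact B.2** (Kaufmann et al., 2016, Lemma 1). Let $\nu,\nu'$ be bandit models with mutually absolutely continuous arms. Let $\tau$ be an almost surely finite stopping time. If an event determined by time $\tau$ has probability at least $1-\delta$ under $\nu$ and at most $\delta$ under $\nu'$, then
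$$\sum_i\mathbb E_\nu[N_i(\tau)]\,\mathrm{KL}(\nu_i,\nu_i')\ge\log\frac1{2.4\delta}.$$

**Fact B.3** (a consequence of Leadbetter et al., 1983, Theorem 1.5.3). Let $X_0,X_1$ be the maxima of two independent groups of $(1/2+o(1))n$ i.i.d. standard Gaussians. Then $\sqrt{2\log n}\,(X_0-X_1)$ converges in law to the difference of two independent standard Gumbel variables. The limit has distribution function $a\mapsto1/(1+e^{-a})$.
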